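# Multitask Coactive Learning of an Unknown Shared Representation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask coactive learning, a learner proposes solutions to $M$ experts, who spend effort improving them according to private linear utilities on $D$ features. We ask whether the learner can efficiently exploit a low-dimensional representation that the experts share but that it is not given. We show that it can, even when problems, corrections and the order of the experts are adversarial. Our algorithm is deterministic, runs in polynomial time, and calls the problem solver once per round. If the utilities lie in an unknown subspace of dimension $k$, the total effort over $T$ rounds is
$$\tilde O\Big(M\sqrt k+\sqrt{k\min\{T,MD\}}\Big),$$
where the hidden factor is logarithmic in $M$ and doubly logarithmic in $\min\{T,D\}$. Earlier guarantees are of order $\sqrt{M\min\{T,MD\}}$ even for $k=1$. When $M\ge D$, the average expert spends $O(\sqrt k\log 2M)$ effort over an unlimited lifetime, whereas a learner that is told the subspace needs $\Omega(\sqrt k)$. The guarantee adapts to the whole spectrum of the utilities and holds for all groups of experts at once. It is minimax optimal, up to the hidden factor, for populations of a given effective rank.

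## 1 Introduction

In coactive learning [Shivaswamy and Joachims, 2012], a system learns a person's preferences from the corrections that person makes to its proposals. A route planner, for instance, suggests a route and watches the driver edit it. The planner learns only that the edited route is better. It does not learn by how much, or whether a still better route exists. Its goal is to keep the total editing effort small.

Goetschalckx, Fern and Tadepalli [2015] introduced the multitask version, in which one system serves $M$ identified experts. They wanted a learner that generalizes across related experts and still converges for each of them. Their balanced Perceptron does both in experiments. However, its total effort bound is $O(\sqrt{MT})$, the same as for independent learners, so the analysis shows no benefit from sharing. They also noted that methods which learn a shared representation had not been carried over to coactive learning.

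A shared representation is a much weaker requirement than agreement. Routes may have thousands of features while drivers differ only in how they weigh a few hidden qualities, such as speed and scenery. Two drivers can then have opposite tastes and still be informative about each other. Ideally, the population would pay once for discovering the hidden qualities, and each driver would pay only for their own few weights.

The main contribution of this paper is a polynomial-time algorithm with such a guarantee. The table gives total effort for $T\ge M$, with scale constants omitted, when the utilities span an unknown $k$-dimensional subspace.

| Learner | Any dimension | Any horizon |
|---|---|---|
| Balanced Perceptron [Goetschalckx *et al.*, 2015] | $O(\sqrt{MT})$ | no bound given |
| One optimal learner per expert [Gupta *et al.*, 2026; Zhou, 2026] | $O(\sqrt{MT})$ | $O(M\sqrt D)$ |
| This paper | $\tilde O(M\sqrt k+\sqrt{kT})$ | $\tilde O\big(\sqrt{kM(M+D)}\big)$ |

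Up to the logarithm, the rank replaces the number of experts in the $\sqrt T$ term. In a large population it also replaces the number of features in the lifetime cost. The algorithm is not told $k$, and the rank need only be approximately small. The guarantee for a group of experts holds whatever the other experts do, and each individual keeps the optimal single-expert bound up to the logarithm.

The key step is a rule for reweighting an expert's past corrections. All weights stay between $1/2$ and $3/2$, so the weighted sum still measures the expert's effort. Yet the sum behaves like a martingale whose total variance is bounded by a constant in every direction, however long the interaction lasts. The learner can then keep the matrix of these sums as small in operator norm as a random matrix with independent rows.

We prove matching lower bounds in terms of effective rank for all $M$, $D$ and $T\ge M$. For exact rank $k$, they match when $D\le M$ or $T\le kD$. We do not claim optimality for exact rank in the remaining range.

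## 2 Related Work

The closest work on multiple experts is [Goetschalckx *et al.*, 2015], whose model we adopt. The single-expert problem has recently advanced under the names contextual recommendation and online inverse linear optimization. Gollapudi *et al.* [2021] obtained total regret $O(D\log T)$, and Cai *et al.* [2026] obtained $O(D)$ efficiently. Sakaue [2026a] reached the optimal $O(\sqrt D)$. Gupta *et al.* [2026] reached it in polynomial time by revoking old updates of a variable metric, and Zhou [2026] reduced the work per round to $O(D^2)$. Sakaue [2026b] extended revocation to any known convex set of utilities, with a bound given by the subexponential mean width of the set. That bound captures some structure, such as the simplex. Section 6.2 shows that it gains nothing from low rank.

In online multitask classification, Cavallanti *et al.* [2010] use a given interaction matrix to relate the tasks. Cesa-Bianchi *et al.* [2022] develop this idea for convex losses and ask for adaptation to the best matrix. Matrix regularizers [Cavallanti *et al.*, 2010; Kakade *et al.*, 2012] can exploit low rank when the inputs have a favorable spectrum. A worst-case regret bound for linear losses cannot give our result, because random signs force regret $\Omega(\sqrt{MT})$ already for $D=1$. Efficient algorithms for learning a shared subspace are known under distributional assumptions [Balcan *et al.*, 2015; Tripuraneni *et al.*, 2021], and Aliakbarpour *et al.* [2024] study distribution-free sample complexity. Guarantees for every group of users appear in [Christiano, 2016], for prediction with expert advice.

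Our method builds on several earlier ideas. The preconditioner comes from the second-order Perceptron [Cesa-Bianchi *et al.*, 2005]. Letting old vectors fade from it is a smooth relative of the revocation of Gupta *et al.* [2026], who also use the trace of the inverse metric as a potential. Moving fractional coefficients to cancel a new vector is the idea behind the Gram–Schmidt walk [Bansal *et al.*, 2018]. Weights that depend on their own leverage scores recall Lewis weights [Cohen and Peng, 2015]. The trace exponential with a variance correction comes from matrix martingale inequalities [Tropp, 2011], and Foster *et al.* [2018] show how to turn such potentials into online algorithms. The new ingredient is the matrix inequality of Lemma 1. It holds in all directions at once, so it remains useful while the shared representation is still being learned.

## 3 Problem Statement and Notation

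A problem $x$ and a solution $y$ have a feature vector $\phi(x,y)\in\mathbb R^D$ with $\|\phi(x,y)\|\le R$. Expert $i\in\{1,\dots,M\}$ has an unknown utility vector $u_i$ with $\|u_i\|\le1$. The learner knows $M$ and $R$. It has a solver $\texttt{solve}(x,w)$ that returns a maximizer of $w\cdot\phi(x,y)$, with ties broken arbitrarily.

In round $t$, the learner receives a problem $x_t$ and an expert index $a(t)$. It chooses $w_t$ and proposes $y_t=\texttt{solve}(x_t,w_t)$. The expert spends effort $C_t\ge0$ and returns a solution $y_t'$. With $\Delta_t=\phi(x_t,y'_t)-\phi(x_t,y_t)$, we assume
$$u_{a(t)}\cdot\Delta_t\ \ge\ \kappa C_t-\xi_t. \tag{1}$$
Here $\kappa>0$ is a constant and the slack $\xi_t\ge0$ allows for unreliable corrections. The model of Goetschalckx *et al.* [2015] has $\xi_t=0$, and we call this case *noise-free*. The learner does not need $\kappa$, $C_t$ or $\xi_t$. Problems, indices and corrections may be chosen by an adaptive adversary.

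Over the first $T$ rounds, let $T_i$, $E_i$ and $\Xi_i$ be the number of rounds, the total effort and the total slack of expert $i$. We bound total effort, and dividing by $T$ gives the average cost.

We work with the scaled corrections $v_t=\Delta_t/(32R)$, which satisfy
$$\|v_t\|\le\tfrac1{16},\qquad w_t\cdot v_t\le0. \tag{2}$$
The second inequality is the only property of the solver that we use. The *effective dimension* of expert $i$ is
$$d_i=\operatorname{tr}\Big[I-\Big(I+\sum_{t:\,a(t)=i}v_tv_t^\top\Big)^{-1}\Big]\ \le\ \min\{T_i,D\}.$$
By the Sherman–Morrison formula, each round of expert $i$ increases $d_i$ by an amount in $[0,1]$.

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. The *effective rank* of a nonempty group $S$ of experts is
$$\rho(S)=\min\{\operatorname{tr}\Sigma:\ u_iu_i^\top\preceq\Sigma\text{ for all }i\in S\},$$
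and $\rho$ denotes its value for the whole population. If the utilities span a $k$-dimensional subspace, the projection onto that subspace shows $\rho\le k$.

Effective rank also covers the similarity condition of Goetschalckx *et al.* [2015], in which the utilities are unit vectors with $u_i\cdot u_j\ge1-\delta$. In that case, $\Sigma=2u_1u_1^\top+2\sum_j(u_j-u_1)(u_j-u_1)^\top$ shows $\rho\le2+4\delta M$.

## 4 Spectral Learner

The learner keeps a *ledger* of corrections for each expert. It also keeps one global matrix $H_G$ and one matrix $H_i$ per expert. As in the balanced Perceptron, the solver receives the sum of a global and an individual weight vector.

**The ledger.** A ledger is a list of triples $(v_s,p_s,c_s)$, one for each past correction of its expert, with $|p_s|<1$ and $c_s>0$. It determines
$$z=\sum_s\Big(1+\frac{p_s}2\Big)v_s,\qquad N=\Big(I+\sum_sc_sv_sv_s^\top\Big)^{-1},$$
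and the auxiliary quantities
$$q_s=\frac{1-p_s^2}{c_s},\qquad \Gamma_s=c_sNv_sv_s^\top N,\qquad P_{sj}=\frac{256\,v_s^\top\Gamma_jv_s}{q_s}.$$
An empty ledger has $z=0$ and $N=I$. For any vector $v\in\mathbb R^D$, define
$$g=Nv,\qquad h_s=\frac{2\,v_s\cdot g}{q_s},\qquad f_s=2p_sh_s,\qquad b=-(I-P)^{-1}f,\qquad B=\sum_sb_s\Gamma_s. \tag{3}$$
All of these are linear in $v$. The operation $\texttt{insert}(v)$ changes every existing entry by
$$p_s'=p_s-(1-p_s^2)h_s,\qquad c_s'=\frac{c_s}{1+b_s-b_s^2}, \tag{4}$$
and then appends $(v,0,\tfrac12)$. Primes denote values after the insertion. Lemma 1 shows that the operation is well defined.

**Tracking a ledger.** Let $L$ be a linear map from $\mathbb R^D$ to symmetric matrices of some size. For a symmetric $D\times D$ matrix $X$, put
$$\Phi_L(X)=\sum_{j,j'}X_{jj'}L(e_j)L(e_{j'}).$$
Then $\Phi_L(gg^\top)=L(g)^2$. Hence the linear map $\Phi_L$ preserves the order $\preceq$.

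A symmetric matrix $H$ *tracks* an insertion through $L$ by the update
$$H'=H+\tfrac14L(g)+\tfrac38\Phi_L(N'-N). \tag{5}$$
Before $v$ is known, we can compute the vector $w(H,L)$ defined by
$$w(H,L)\cdot v=\operatorname{tr}\big(e^HY(v)\big)\ \text{ for all }v,\qquad\text{where }\ Y(v)=\tfrac14L(g)+\tfrac38\Phi_L(B). \tag{6}$$
This vector exists because $g$ and $B$ are linear in $v$.

**The matrices.** Each of $H_G,H_1,\dots,H_M$ starts as the $D\times D$ zero matrix. It later acquires extra coordinates, indexed by pairs $(i,\ell)$ of an expert and a *level*. Let $e_{i,\ell}$ be the basis vector of such a coordinate, and regard $\mathbb R^D$ as the span of the original coordinates. We use the maps
$$L_{i,\ell}(g)=\frac{e_{i,\ell}\,g^\top+g\,e_{i,\ell}^\top}{\sqrt\ell},\qquad\text{for which}\qquad \Phi_{L_{i,\ell}}(X)=\frac{X+(\operatorname{tr}X)\,e_{i,\ell}e_{i,\ell}^\top}{\ell}. \tag{7}$$
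The *base* of a matrix is the number $m$ of experts it serves. Thus $m=M$ for $H_G$ and $m=1$ for $H_i$.

> **Algorithm 1: `spectral`**
>
> Start with empty ledgers and zero matrices. In each round $t$:
>
> 1. Receive $x_t$ and $i=a(t)$.
> 2. For each of $H_G$ and $H_i$, with its own base $m$, let $\ell$ be the smallest of $m,2m,4m,\dots$ that is at least $1+d_i$. If the matrix has no coordinate $(i,\ell)$, add one as a zero row and column. Call the two resulting maps (7) $L_G$ and $L_i$.
> 3. Using the ledger of expert $i$, set $w_t=w(H_G,L_G)+w(H_i,L_i)$.
> 4. Propose $\texttt{solve}(x_t,w_t)$, observe the correction, and form $v_t$.
> 5. Apply $\texttt{insert}(v_t)$ to the ledger of expert $i$. Update $H_G$ and $H_i$ by (5), through $L_G$ and $L_i$ respectively. Update $d_i$.

## 5 Total Cost Bounds

We first analyze one ledger. We then treat a single expert with a structured utility, and finally Algorithm 1.

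### 5.1 The Ledger

**Lemma 1.** *Start from an empty ledger and insert any sequence of vectors of norm at most $1/16$. Every insertion is well defined, and every entry always satisfies*
$$|p_s|<1,\qquad c_s>0,\qquad q_s\ge1+256\,v_s^\top Nv_s. \tag{8}$$
*With $Q=\sum_sb_s^2\Gamma_s$, each insertion satisfies $|b_s|\le1/48$ for all $s$, and*
$$z'=z+g,\qquad N'\ \preceq\ N+B-Q-\tfrac13gg^\top. \tag{9}$$

*Proof.* We use induction on the number of insertions. Assume (8) holds before $v$ is inserted. Then $0\prec N\preceq I$ and $q_s\ge1$.

*Step 1: the insertion is well defined.* We have
$$\sum_s\Gamma_s=N(N^{-1}-I)N=N-N^2\preceq\tfrac14I. \tag{10}$$
So $P$ has nonnegative entries, and its row sums are at most $256\cdot\frac14\|v_s\|^2\le\frac14$. Hence $I-P$ is invertible and $\|b\|_\infty\le\frac43\|f\|_\infty$. Since $|h_s|\le1/128$ and $|f_s|\le1/64$, we get $|b_s|\le1/48$. In particular, $c_s'>0$. Moreover,
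$$1-p_s'=(1-p_s)\big(1+(1+p_s)h_s\big),\qquad 1+p_s'=(1+p_s)\big(1-(1-p_s)h_s\big).$$
Both are positive, so $|p'_s|<1$. Multiplying the two identities and using (4) gives
$$\frac{q_s'}{q_s}=(1+b_s-b_s^2)\big(1+f_s-(1-p_s^2)h_s^2\big). \tag{11}$$

*Step 2: the change in $z$.* Since $\frac12(1-p_s^2)h_s=c_s\,v_s\cdot g$,
$$z'-z=v-\sum_sc_sv_sv_s^\top g=v-(N^{-1}-I)Nv=g.$$

*Step 3: the change in $N$.* For any positive numbers $c_s$ and any $\theta\in\mathbb R^D$,
$$\theta^\top N\theta=\min_\gamma\ \Big\|\theta-\sum_s\gamma_sv_s\Big\|^2+\sum_s\frac{\gamma_s^2}{c_s}. \tag{12}$$
Indeed, the objective is convex and its gradient vanishes at $\gamma_s=c_sv_s^\top N\theta$. At that point, $\theta-\sum_s\gamma_sv_s=N\theta$ and $\gamma_s^2/c_s=\theta^\top\Gamma_s\theta$. The value is therefore $\theta^\top N\theta$, by (10).

Apply (12) to the new ledger. Keep the old coefficients $\gamma_s$, and give the new vector $v$ the coefficient $\gamma_0=g\cdot\theta/3$. This yields
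$$\begin{aligned}
\theta^\top N'\theta&\le\|N\theta-\gamma_0v\|^2+2\gamma_0^2+\sum_s(1+b_s-b_s^2)\,\theta^\top\Gamma_s\theta\\
&\le\theta^\top(N+B-Q)\theta-2\gamma_0\,g\cdot\theta+3\gamma_0^2\\
&=\theta^\top(N+B-Q)\theta-\tfrac13(g\cdot\theta)^2.
\end{aligned}$$
This proves (9).

*Step 4: the last condition in (8) is preserved.* The new entry has $q=2\ge1+256\,v^\top N'v$.

For an old entry, expand (11). Use $|(b_s-b_s^2)f_s|\le2|b_sf_s|\le b_s^2+f_s^2$ and $1+b_s-b_s^2\le2$ to get
$$\frac{q_s'}{q_s}-1\ \ge\ (b_s+f_s)-2b_s^2-f_s^2-2(1-p_s^2)h_s^2.$$
By (3), $b_s+f_s=\sum_jP_{sj}b_j$. The Cauchy–Schwarz inequality and the bound on the row sums of $P$ give
$$b_s^2\le2\Big(\sum_jP_{sj}b_j\Big)^2+2f_s^2\le\frac12\sum_jP_{sj}b_j^2+2f_s^2.$$
Also, $5f_s^2+2(1-p_s^2)h_s^2\le20h_s^2$. Combining these facts,
$$\frac{q_s'}{q_s}-1\ \ge\ \sum_jP_{sj}(b_j-b_j^2)-20h_s^2.$$
Multiply by $q_s$ and use $q_sh_s^2=4(v_s\cdot g)^2/q_s\le4(v_s\cdot g)^2$. Since $80\le256/3$, inequality (9) gives
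$$q_s'-q_s\ \ge\ 256\,v_s^\top(B-Q)v_s-80(v_s\cdot g)^2\ \ge\ 256\,v_s^\top(N'-N)v_s.$$
Adding this to the last inequality of (8) completes the induction. □

To interpret the lemma, suppose each new vector arrived with a fair random sign. Then $g$ and $B$ would have mean zero. So $z$ would be a martingale, and (9) would bound the expected sum of all future terms $gg^\top$ by $3N\preceq3I$. The learner has no random signs, but it can use (2) to cancel the terms that are linear in $v$.

The next lemma relates the ledger to effort. We write $z_i$ and $N_i$ for the values belonging to expert $i$.

**Lemma 2.** *At all times, $\operatorname{tr}(I-N_i)\le d_i$ and $\kappa E_i\le64R\,u_i\cdot z_i+3\Xi_i$.*

*Proof.* By (8), $c_s=(1-p_s^2)/q_s\le1$. So $N_i\succeq(I+\sum_sv_sv_s^\top)^{-1}$, which gives the first claim. The weights $1+p_s/2$ lie in $(\frac12,\frac32)$, so (1) gives
$$32R\,u_i\cdot z_i=\sum_{s:\,a(s)=i}\Big(1+\frac{p_s}2\Big)u_i\cdot\Delta_s\ \ge\ \frac\kappa2E_i-\frac32\Xi_i.\qquad\square$$

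We now show that tracking increases the trace exponential by at most a linear function of $v$. We use two standard facts about symmetric matrices. First, $X\preceq X'$ implies $\operatorname{tr}e^X\le\operatorname{tr}e^{X'}$. Second, the Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$.

**Lemma 3.** *If $\|L(g)\|\le1$ and $\Phi_L(I-N)\preceq I$, then $\|Y(v)\|\le\frac12$ and the update (5) satisfies*
$$\operatorname{tr}e^{H'}\le\operatorname{tr}e^H+w(H,L)\cdot v.$$

*Proof.* Write $\Phi=\Phi_L$ and $Y=Y(v)$. Since $N-N^2\preceq I-N$, equation (10) gives $\sum_s\Phi(\Gamma_s)\preceq I$. Each $\Phi(\Gamma_s)$ is positive semidefinite, so $\|\Phi(B)\|\le1/48$. Hence $\|Y\|\le\frac12$. Furthermore,
$$\begin{pmatrix}I&\Phi(B)\\ \Phi(B)&\Phi(Q)\end{pmatrix}\succeq\sum_s\begin{pmatrix}1&b_s\\ b_s&b_s^2\end{pmatrix}\otimes\Phi(\Gamma_s)\succeq0.$$
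Taking the Schur complement shows $\Phi(B)^2\preceq\Phi(Q)$. Using $(X+X')^2\preceq2X^2+2X'^2$, we obtain
$$Y^2\preceq\tfrac18L(g)^2+\tfrac9{32}\Phi(B)^2\preceq\tfrac18L(g)^2+\tfrac38\Phi(Q).$$
Applying $\Phi$ to the inequality in (9) now gives
$$H'\preceq H+Y-\tfrac18L(g)^2-\tfrac38\Phi(Q)\preceq H+Y-Y^2.$$
For real $\lambda\ge-\frac12$ we have $e^{\lambda-\lambda^2}\le1+\lambda$, so $e^{Y-Y^2}\preceq I+Y$. Therefore
$$\operatorname{tr}e^{H'}\le\operatorname{tr}\big(e^He^{Y-Y^2}\big)\le\operatorname{tr}e^H+\operatorname{tr}(e^HY).\qquad\square$$

### 5.2 A Single Structured Utility

The simplest use of these lemmas has one ledger and one fixed map $L$.

**Theorem 1.** *Let $A_1,\dots,A_D$ be symmetric $n\times n$ matrices with $\sum_jA_j^2\preceq I$, and let $L(g)=\sum_jg_jA_j$. Consider the single-expert learner that starts from $H=0$, plays $w_t=w(H,L)$, inserts $v_t$, and updates $H$ by (5). At all times,*
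$$\lambda_{\max}(L(z))\le4\ln n+5.$$
*If the expert is noise-free and its utility has coordinates $\operatorname{tr}(A_jW)$ for some $W\succeq0$, then for every $T$,*
$$\sum_{t\le T}C_t\le\frac{64R}\kappa(4\ln n+5)\operatorname{tr}W.$$

*Proof.* We have $\Phi_L(I)=\sum_jA_j^2\preceq I$. Hence $\Phi_L(I-N)\preceq I$ and $L(g)^2\preceq\|g\|^2I\preceq I$. By Lemma 3 and (2), $\operatorname{tr}e^H$ never increases, so $\lambda_{\max}(H)\le\ln n$. The updates telescope to
$$H=\tfrac14L(z)-\tfrac38\Phi_L(I-N)\succeq\tfrac14L(z)-\tfrac38I.$$
Thus $\lambda_{\max}(L(z))\le4\ln n+\frac32$. Finally, $u\cdot z=\operatorname{tr}(WL(z))\le\lambda_{\max}(L(z))\operatorname{tr}W$, and Lemma 2 applies. □

As an example, let the features and the utility $U$ be $D_1\times D_2$ matrices, with the Frobenius inner product. This describes a bilinear model in which people are known by descriptors rather than identifiers. The map
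$$L(Z)=\frac1{\sqrt{D_1+D_2}}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$$
satisfies the hypothesis, and $\lambda_{\max}(L(Z))=\|Z\|/\sqrt{D_1+D_2}$. Since $\langle U,Z\rangle\le\|U\|_*\|Z\|$, the total effort is
$$O\Big(\frac R\kappa\,\|U\|_*\sqrt{D_1+D_2}\,\log(D_1+D_2)\Big).$$
The Euclidean bound for the same problem grows as $\sqrt{D_1D_2}$.

### 5.3 General Case

We now analyze Algorithm 1. Its levels let it adapt to how much each expert has interacted, and its individual matrices protect each expert. Define
$$J=2M\big(2+\log_2(1+\min\{T,D\})\big),\qquad\Lambda=3+4\ln(3J),\qquad K=\frac{128R\Lambda}\kappa.$$
These quantities appear only in the analysis.

**Theorem 2.** *Using `spectral`, the following holds for every $T$, every set $S$ of experts, and every choice of vectors $\bar u_i\in\mathbb R^D$:*
$$\sum_{i\in S}E_i\ \le\ K\operatorname{tr}\sqrt{\sum_{i\in S}(M+d_i)\,\bar u_i\bar u_i^\top}\ +\ K\sum_{i\in S}\|u_i-\bar u_i\|\sqrt{1+d_i}\ +\ \frac3\kappa\sum_{i\in S}\Xi_i.$$
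*Experts outside $S$ may return arbitrary solutions.*

*Proof.* The main task is to show, using only (2), that
$$\sum_{i=1}^M\frac{z_iz_i^\top}{M+d_i}\preceq4\Lambda^2I\qquad\text{and}\qquad\|z_i\|^2\le4\Lambda^2(1+d_i)\ \text{ for all }i. \tag{13}$$

*Step 1: the potential does not increase.* Let
$$\Psi=\sum_{H\in\{H_G,H_1,\dots,H_M\}}\operatorname{tr}(e^H-I).$$
Initially $\Psi=0$, and adding a zero row and column does not change it. Suppose expert $i$ uses level $\ell$ in some round. By Lemma 2 and the choice of $\ell$,
$$\operatorname{tr}(I-N_i)\le\ell\quad\text{both before and after that round.} \tag{14}$$
Since $\ell\ge1$, formula (7) shows that both hypotheses of Lemma 3 hold. The round therefore increases $\Psi$ by at most $w_t\cdot v_t\le0$. So $\Psi\le0$ at all times.

*Step 2: the form of each matrix.* Fix one matrix $H$, with base $m$. A *phase* $(i,\ell)$ consists of the rounds in which expert $i$ uses level $\ell$ in $H$. As $d_i$ is nondecreasing, these rounds are consecutive among that expert's own rounds. Let $z_{i,\ell}$ and $X_{i,\ell}$ be the changes in $z_i$ and $N_i$ over the phase. Summing (5) gives
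$$H=\frac14\sum_{(i,\ell)}L_{i,\ell}(z_{i,\ell})+\frac38\sum_{(i,\ell)}\frac{X_{i,\ell}+(\operatorname{tr}X_{i,\ell})\,e_{i,\ell}e_{i,\ell}^\top}{\ell}.$$
Since $0\preceq N_i\preceq I$ always holds, $X_{i,\ell}\succeq-I$ on $\mathbb R^D$. By (14), $\operatorname{tr}X_{i,\ell}\ge-\ell$.

The matrix serves $m$ experts, each with levels among $m,2m,4m,\dots$, so $\sum_{(i,\ell)}1/\ell\le2$. The vectors $e_{i,\ell}$ are orthonormal and orthogonal to $\mathbb R^D$, and each $L_{i,\ell}(z_{i,\ell})$ has trace zero. Hence
$$H\succeq\frac14\sum_{(i,\ell)}L_{i,\ell}(z_{i,\ell})-\frac34I,\qquad\operatorname{tr}H\ge-\frac34\cdot(\text{number of phases of }H). \tag{15}$$

The largest level used by expert $i$ is at most $\max\{m,2(1+d_i)\}$. So this expert has at most $2+\log_2(1+d_i)$ phases in $H$, and their levels sum to at most $4(m+d_i)$. Each expert appears in two matrices, so there are at most $J$ phases in total.

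*Step 3: all eigenvalues are small.* By Step 1 and (15),
$$\sum_H\operatorname{tr}(e^H-I-H)=\Psi-\sum_H\operatorname{tr}H\le\tfrac34J.$$
The function $e^\lambda-1-\lambda$ is nonnegative and is at least $\frac12e^\lambda-1$. So every eigenvalue $\lambda$ of every matrix satisfies $e^\lambda\le2+\frac32J\le3J$. By (15),
$$\lambda_{\max}\Big(\sum_{(i,\ell)}L_{i,\ell}(z_{i,\ell})\Big)\le4\ln(3J)+3=\Lambda.$$
The left side is the largest singular value of the matrix with rows $z_{i,\ell}^\top/\sqrt\ell$. Therefore $\sum_{(i,\ell)}(\theta\cdot z_{i,\ell})^2/\ell\le\Lambda^2\|\theta\|^2$ for all $\theta$.

Since $z_i=\sum_\ell z_{i,\ell}$, the Cauchy–Schwarz inequality gives
$$(\theta\cdot z_i)^2\le4(m+d_i)\sum_\ell\frac{(\theta\cdot z_{i,\ell})^2}\ell.$$
Divide by $m+d_i$ and sum over the experts served by $H$. Taking $H=H_G$ and $H=H_i$ gives the two parts of (13).

*Step 4: from (13) to effort.* Let $\bar U$ have rows $\sqrt{M+d_i}\,\bar u_i^\top$, and let $Z$ have rows $z_i^\top/\sqrt{M+d_i}$, for $i\in S$. By (13), $\|Z\|\le2\Lambda$, and
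$$\sum_{i\in S}u_i\cdot z_i=\langle\bar U,Z\rangle+\sum_{i\in S}(u_i-\bar u_i)\cdot z_i\ \le\ 2\Lambda\|\bar U\|_*+2\Lambda\sum_{i\in S}\|u_i-\bar u_i\|\sqrt{1+d_i}.$$
Since $\|\bar U\|_*=\operatorname{tr}\sqrt{\bar U^\top\bar U}$, Lemma 2 finishes the proof. □

The theorem allows any split of the utilities, chosen in hindsight, into a shared part and individual deviations. The shared part is charged through its spectrum, and each deviation is charged at the single-expert rate. The following consequences are easier to read.

**Corollary 1.** *Using `spectral`, every nonempty group $S$ of noise-free experts satisfies*
$$\sum_{i\in S}\frac{E_i^2}{M+d_i}\le K^2\rho(S),\qquad\text{and}\qquad E_i\le K\sqrt{1+\min\{T_i,D\}}\ \text{ for each }i\in S.$$
*If all experts are noise-free and $T\ge M$, then with $\bar T=\min\{T,MD\}$,*
$$\sum_{t\le T}C_t\ \le\ K\min\Big\{\sqrt{2M\bar T},\ \sqrt{\rho\,(M^2+\bar T)}\Big\}.$$

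*Proof.* Let $\Sigma$ attain $\rho(S)$. By Lemma 2, $0\le E_i\le(64R/\kappa)\,u_i\cdot z_i$, so $E_i^2\le(64R/\kappa)^2z_i^\top\Sigma z_i$. Taking the inner product of the first part of (13) with $\Sigma$ proves the first claim. The second part of (13) gives $E_i\le K\sqrt{1+d_i}$, which proves the second. For the total, apply Cauchy–Schwarz to each of these bounds, using $\sum_id_i\le\bar T$ and $M\le\bar T$. □

Suppose $M\ge D$ and the utilities have rank $k$. Then the root mean square of the experts' lifetime efforts is at most $K\sqrt{2k}=O\big(\frac R\kappa\sqrt k\log2M\big)$. More generally, Theorem 2 bounds their mean lifetime effort by $\sqrt2K\sum_j\sqrt{\lambda_j}$, where the $\lambda_j$ are the eigenvalues of $\frac1M\sum_iu_iu_i^\top$.

**Running time.** We count arithmetic operations on real numbers, including square roots. Round $t$ inverts matrices of order at most $\max\{t,D\}$. It evaluates (6) on $D$ basis vectors and computes two exponentials of order at most $D+J$.

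The exponentials need not be exact. Suppose each is computed to within $1/(8t^2)$ in nuclear norm. Since $\|Y(v_t)\|\le\frac12$, the errors add less than $\frac14$ to the potential over the entire run. In Step 3 we still have $e^\lambda\le\frac52+\frac32J\le3J$, and the constant in Theorem 1 also has enough slack. The matrices have norm polynomial in $t$ and $D$, so polynomially many Taylor terms give this accuracy. Each round therefore uses one solver call and $\operatorname{poly}(M,D,t)$ operations.

## 6 Lower Bounds

### 6.1 All Learners

The next result adapts the standard coordinate construction for one expert [Shivaswamy and Joachims, 2012; Sakaue, 2026a]. It applies to all learners, including randomized ones with unlimited computation that choose solutions directly.

**Theorem 3.** *Let $1\le k\le\min\{M,D\}$ be an integer, let $T\ge M$, and put $\bar T=\min\{T,MD\}$. For every learner there is a noise-free instance with $\rho\le k$ on which*
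$$\mathbb E\sum_{t\le T}C_t\ \ge\ \frac R{\sqrt3\,\kappa}\min\Big\{\sqrt{M\bar T},\ \sqrt{k(M^2+\bar T)}\Big\}.$$
*If $D\le M$ or $T\le kD$, the utilities can be taken to be unit vectors spanning at most $k$ dimensions.*

*Proof.* For $m\le M$, $n\le D$, $mn\le T$ and $0<r\le1$, define a random instance $\mathcal I(m,n,r)$. For $i\le m$ and $j\le n$, coordinate $j$ of $u_i$ is $\pm r/\sqrt n$, with independent fair signs. The other coordinates are zero, and any further experts copy expert 1.

For each pair $(i,j)$ with $i\le m$ and $j\le n$, expert $i$ presents one problem with two solutions, whose features are $\pm Re_j$. If the learner proposes the worse one, the expert switches to the better one at cost $2Rr/(\kappa\sqrt n)$. Any remaining rounds offer a single solution.

Each sign is independent of everything seen before its round. The expected total effort is therefore $(R/\kappa)\,rm\sqrt n$, and some fixed choice of signs forces at least this much. We omit the factor $R/\kappa$ below.

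Let $n_0=\lfloor\bar T/M\rfloor\ge1$, so that $Mn_0\ge\bar T/2$. Take $\mathcal I(M,n_0,r)$ with $r^2=\min\{1,\,k/\min\{M,n_0\}\}$. Its utilities have norm $r$ and rank at most $\min\{M,n_0\}$, so $\rho\le k$. The effort is
$$rM\sqrt{n_0}=\min\Big\{M\sqrt{n_0},\ \sqrt{k\max\{M^2,Mn_0\}}\Big\}.$$
Since $M^2n_0\ge M\bar T/2$ and $\max\{M^2,\bar T/2\}\ge(M^2+\bar T)/3$, the first claim follows.

For the second claim, the instance $\mathcal I(M,\min\{k,n_0\},1)$ has rank at most $k$ and effort $M\sqrt{\min\{k,n_0\}}$. This suffices if $n_0\le k$. Otherwise the effort is $M\sqrt k$, which suffices if $D\le M$, because then $\bar T\le M^2$. If $T\le kD$, then $\bar T=T$, and $\mathcal I(k,\lfloor T/k\rfloor,1)$ has rank at most $k$ and effort at least $\sqrt{kT/2}$. The larger of $M\sqrt k$ and $\sqrt{kT/2}$ is at least $\sqrt{k(M^2+T)/3}$. □

Together with Corollary 1, this determines the minimax effort for effective rank $k$ up to a factor $O(\Lambda)$. The instance $\mathcal I(M,k,1)$ uses a fixed subspace. So an average effort of order $\sqrt k$ per expert is unavoidable even when the subspace is given. For $M\ge D$, having to discover it costs at most a logarithmic factor.

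### 6.2 Earlier Methods

The earlier rate $\sqrt{MT}$ is not just a weakness of the analysis of the balanced Perceptron. That algorithm keeps the sum $w_G$ of all corrections and the sum $w_i$ of the corrections of expert $i$. It plays $\alpha w_i+\beta w_G$, with $\alpha,\beta\ge0$.

Let $u_i=(-1)^{i+1}(1,\dots,1)/\sqrt D$, a population of rank one. For each $j$ in turn, offer $\pm Re_j$ to experts $1,\dots,M$ in order, and break ties against the expert. Before each such round, coordinate $j$ of $w_i$ is zero. Coordinate $j$ of $w_G$ is $0$ for odd $i$ and $2R$ for even $i$. Every proposal is therefore wrong, for all $\alpha,\beta\ge0$. With $T=MD$, the total effort can be $2R\sqrt{MT}/\kappa$. For $M=D$ this is of order $M^{3/2}$, while `spectral` incurs $O(M\log M)$.

One could also stack the utilities into an $M\times D$ matrix and apply the bound of Sakaue [2026b] for a convex set $\mathcal U$ of such matrices. That bound is proportional to
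$$\sup_Z\ \mathbb E\sup_{U\in\mathcal U}\langle Z,U\rangle,$$
where $Z$ ranges over centered random matrices whose marginals in unit directions have subexponential norm at most one.

Let $\sigma\in\{\pm1\}^M$ and $\tau\in\{\pm1\}^D$ be independent and uniform. The Bonami inequality states that a polynomial of degree two in fair random signs has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$. So $Z=c\,\sigma\tau^\top$ is admissible for an absolute constant $c>0$. If $\mathcal U$ contains all rank-one populations of unit vectors, then $U=\sigma\tau^\top/\sqrt D$ shows that the supremum is at least $cM\sqrt D$. This is the rate of independent learning.

## 7 Conclusions

We have shown that a coactive learner can exploit an unknown shared linear representation in polynomial time, with no assumption on the distribution of problems or the order of the experts. In a large population, the average lifetime effort depends on the effective rank of the preferences rather than on the number of features. The same algorithm gives guarantees for every group and every individual, and its bounds degrade additively when corrections are unreliable.

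Three questions are not settled here. The first is whether the logarithmic factor can be removed. The second is whether a polynomial-time learner can do better for exact rank $k$ when $k\ll M\ll D$ and $T\gg kD$, where our lower bound uses only effective rank. The third is whether the ledger can be compressed so that the work per round does not grow with time. We have not optimized constants or evaluated the algorithm experimentally.
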